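# State Estimation over Broadcast and Multi-Access Erasure Channels: The Worst-Case Cost of Linear Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies remote estimation of partially observed Gauss–Markov sources over packet-erasure networks with a horizon of $N$ slots. Scheduling is centralized, packets are acknowledged, and each decoder observes only its own link. For two links, Soleymani and Gündüz stated that value-of-information scheduling with linear decoding is globally optimal over both broadcast and multi-access channels. We show that both statements fail, already for scalar sources and $N=2$, and we replace them with guarantees valid for every number of links and every state dimension. Over a broadcast channel, the loss of this policy is at most five times the optimum. Over a multi-access channel with independent sources and one packet per slot, it is at most $O(N^2\log^{14}(2N))$ times the optimum. The exponent two is exact: two scalar sources with time-varying weights and erasure rates give a ratio of order $N^2$. The main tool is a dimension-free causal coupling of Gaussian sequences.

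*Index Terms:* broadcast channels, causal coupling, multi-access channels, packet loss, remote estimation, signaling, value of information.

## I. Introduction

When a sensor chooses its transmission times from its data, an empty slot tells the receiver something about the state. A jointly optimal scheduler and decoder may exploit this, which makes their design a nonconvex team problem. The usual alternative is to fix a linear decoder that propagates the last received estimate. The best scheduler then follows from dynamic programming.

In this article, we determine how much that simplification can cost in two basic networks. In the first, one source is broadcast to several monitors. In the second, several sources compete for one slot. The worst-case loss factor is bounded in the first network and grows essentially as the square of the horizon in the second.

### A. Related Work

The relevant literature falls into three groups. The first concerns a single link. Linear decoding was shown to be optimal for scalar sources over an ideal channel in [2], [3], for certain rotation-invariant vector sources in [4], and for scalar sources over a Markovian erasure channel in [5]. Statements for general vector sources appear in [6], [7], and the scalar control problem was recently revisited in [8]. Decoders that learn to use silence were studied numerically, under Gaussian-mixture noise, in [9].

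The second group concerns several sources on a shared medium. Scheduling rules for Gauss–Markov sources were analyzed with the estimator fixed in advance in [10], [11]. Person-by-person optimality in a one-shot problem was obtained in [12]. Joint optimality was proved in [13] for symmetric unimodal sources that are independent over time, with Gauss–Markov sources and packet drops listed there as future work.

The third group, and the closest to this article, is represented by Soleymani and Gündüz [1]. Their Theorems 1 and 2 assert the global optimality of linear decoding with value-of-information scheduling for two monitors and for two sources, respectively. Their Remark 2 anticipates an extension to more terminals. We adopt their models.

### B. Contributions and Outline

We disprove Theorems 1 and 2 of [1] and prove replacements for arbitrarily many terminals. The broadcast guarantee is tight up to a constant, and the multi-access guarantee is tight up to logarithmic factors. Neither depends on the number of terminals, the dimension, the dynamics, the weights, or the erasure rates. Both hold against all nonlinear and randomized policies. We do not identify an exactly optimal policy for $N\ge2$.

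Several ingredients are borrowed. Describing a decoder between deliveries by a sequence of offsets is familiar from [2], [3]. Our coupling is causal in the sense of [14], and it uses a Gaussian-shaped acceptance test like the stochastic trigger of [15]. The heavy-tailed rescaling in its proof is inspired by $\ell_1$ subspace embeddings [16], and one moment estimate is Khas'minskii's argument [17].

Section II formulates the problems. Sections III and IV state and derive the results. Section V gives an example, and Section VI concludes. The lemmas are proved in the Appendix.

### C. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $a_+=\max\{a,0\}$. Logarithms are natural. Two classical results are used.

1. *Anderson's inequality* [18]. If $Y$ is a centered Gaussian vector, then $\mathsf P(|Y-b|\le r)\le \mathsf P(|Y|\le r)$ for all $b$ and $r$.
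2. *Gaussian quantization* [19, Theorem 6.2]. For a standard normal $Z$, let $D_N=\min_{b_0,\dots,b_{N-1}}\mathsf E\min_k(Z-b_k)^2$. Then $N^2D_N\to\sqrt3\pi/2$.

## II. Problem Statement

Both networks have links $s\in\{1,\dots,M\}$ and slots $k=0,\dots,N-1$.

### A. State Estimation over a Broadcast Channel

A source evolves as
$$x_{k+1}=A_kx_k+w_k,\qquad y_k=C_kx_k+v_k, \tag{1}$$
with $x_k\in\mathbb R^n$. The initial state and the noises are independent and Gaussian. The noises are centered, with covariances $W_k,V_k\succ0$. The Kalman estimate is $\check x_k=\mathsf E[x_k\mid y_0,\dots,y_k]$. In this network, a source symbol carrying a link index, such as $x_{s,k}$, refers to the common source.

The erasure rates $\lambda_k=(\lambda_{s,k})_s$ form a Markov chain. Given this chain, the indicators $\gamma_{s,k}\in\{0,1\}$ are independent, and $\gamma_{s,k}=0$ with probability $\lambda_{s,k}$. The channel process $(\lambda,\gamma)$ is independent of the source and unaffected by decisions.

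In slot $k$, the encoder knows the outputs and erasure rates up to time $k$, and all earlier indicators and decisions. It selects $u_k=(u_{s,k})_s$ from $\mathcal U=\{(0,\dots,0),(1,\dots,1)\}$. The cost $\Theta_k(u_k)$ is $\theta_k\ge0$ for a transmission and zero otherwise. If $u_{s,k}\gamma_{s,k}=1$, the packet is *delivered* on link $s$ and is available at time $k+1$. Otherwise the link outputs an erasure symbol. Decoder $s$ forms $\hat x_{s,k}$ from the outputs of its own link. Without loss, $\hat x_{s,0}=\mathsf Ex_{s,0}$.

The encoding policy $\epsilon$ and the decoding policy $\delta$ may use independent random seeds. Our upper bounds allow a competitor to put any measurable function of the encoder's information in a packet. Every policy that we construct sends the Kalman estimate, as in [1].

*Problem 1* is to minimize, for given weights $\omega_{s,k}\ge0$,
$$\Phi(\epsilon,\delta)=\mathsf E\Big[\sum_{k=0}^{N-1}\Theta_k(u_k)+\sum_{k=0}^N\sum_{s=1}^M\omega_{s,k}|x_{s,k}-\hat x_{s,k}|^2\Big]. \tag{2}$$

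### B. State Estimation over a Multi-Access Channel

Now each link has its own source of the form (1), and the sources are independent. The encoders pool their information, so we treat them as one encoder. The feasible decisions and their costs are
$$\mathcal U=\Big\{u\in\{0,1\}^M:\sum_su_s\le1\Big\},\qquad \Theta_k(u)=\sum_s\theta_{s,k}u_s,$$
with $\theta_{s,k}\ge0$. The channel process and the decoders' information are as above. *Problem 2* is to minimize (2) in this network.

## III. Main Results

We first define the benchmark and the policy to be compared with it.

**Definition 1 (Excess loss).** Let $\Sigma_{s,k}$ be the covariance of $x_{s,k}$ given the source outputs before time $k$, and let $\Phi_0=\sum_{s,k}\omega_{s,k}\operatorname{tr}\Sigma_{s,k}$. The excess loss is $\Psi=\Phi-\Phi_0$. The infima of $\Phi$ and $\Psi$ over all policies are $\Phi^\star$ and $\Psi^\star$.

**Definition 2 (Linear decoding).** Packets contain $\check x_{s,k}$, and
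$$\hat x_{s,k+1}=A_{s,k}\hat x_{s,k}+u_{s,k}\gamma_{s,k}A_{s,k}\tilde e_{s,k},\qquad \tilde e_{s,k}=\check x_{s,k}-\hat x_{s,k}.$$

**Definition 3 (Value-of-information policy).** Under linear decoding, set $\mathcal V_N=0$ and $\mathcal V_k=\min_{u\in\mathcal U}J_k(u)$, where
$$J_k(u)=\Theta_k(u)+\sum_s\omega_{s,k+1}\big(1-u_s(1-\lambda_{s,k})\big)|A_{s,k}\tilde e_{s,k}|^2+\mathsf E[\mathcal V_{k+1}\mid\tilde e_k,\lambda_k,u_k=u].$$
The policy selects a decision that maximizes the value of information $J_k(0)-J_k(u)$. Its loss and excess loss are $\Phi^{\mathsf v}$ and $\Psi^{\mathsf v}$.

Under linear decoding, $(\tilde e_k,\lambda_k)$ is a controlled Markov process with finitely many actions, and Definition 3 is its Bellman recursion. Hence $\Phi^{\mathsf v}$ is the least loss attainable with linear decoding, even by randomized history-dependent schedulers. For $M=2$, this is the rule derived in Step 3 of the proof in [1].

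**Theorem 1.** *For Problem 1, the following hold.*

*(a) Every instance satisfies $\Psi^{\mathsf v}\le5\Psi^\star$, and hence $\Phi^{\mathsf v}\le5\Phi^\star$.*

*(b) There is an instance with $M=2$, $n=1$ and $N=2$ for which $\Psi^{\mathsf v}>1.07\,\Psi^\star$. In particular, $\Phi^{\mathsf v}>\Phi^\star$.*

*Proof:* See Section IV.

**Theorem 2.** *For Problem 2, the following hold.*

*(a) There is an absolute constant $c$ such that every instance satisfies*
$$\Psi^{\mathsf v}\le c\,N^2\log^{14}(2N)\,\Psi^\star,$$
*and the same inequality holds with $\Phi$ in place of $\Psi$.*

*(b) For every $N\ge2$ and $\rho<1/D_N$, there is an instance with $\Phi^{\mathsf v}>\rho\,\Phi^\star$. It has two scalar sources, free transmissions, time-varying weights, and deterministic time-varying erasure rates.*

*Proof:* See Section IV.

**Remark 1.** Parts (b) exclude every scheduler paired with linear decoding, so they contradict Theorems 1 and 2 of [1]. The derivation in [1] imposes a separate rearrangement on each link, although one scheduler drives both. Our examples exploit this dependence. In the broadcast example, one monitor discards a packet so that a single silence suits both monitors. In the multi-access example, the slot given to one source acts as a quantization index for the other.

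**Remark 2.** The horizon $N=2$ is the shortest possible. For $N=1$, let $Y_s=A_{s,0}(\check x_{s,0}-\mathsf Ex_{s,0})$, and let $b_s$ be the offset that decoder $s$ adds after an erasure. Condition on $\lambda_0$ and the seeds. The excess loss is at least
$$\mathsf E\min_{u\in\mathcal U}\Big\{\Theta_0(u)+\sum_s\omega_{s,1}\big(1-u_s(1-\lambda_{s,0})\big)|Y_s-b_s|^2\Big\},$$
and linear decoding attains this value for $b=0$. In Problem 2, the $Y_s$ are independent, so Anderson's inequality shows that $b=0$ is best. In Problem 1, the minimum is one weighted sum of the $|Y-b_s|^2$ plus the minimum of $\theta_0$ and another such sum. Completing the square in each sum reduces the claim to the same inequality.

**Corollary 1.** *For Problem 2 with horizon $N$, the supremum of $\Phi^{\mathsf v}/\Phi^\star$ over instances with $\Phi^\star>0$ is $N^{2+o(1)}$. This holds both when $M$ and $n$ are unrestricted and when $M=2$ and $n=1$.*

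*Proof:* Combine Theorem 2 with $N^2D_N\to\sqrt3\pi/2$. ∎

## IV. Derivation of Main Results

We begin with notation common to both proofs. The Kalman filter can be written as
$$\check x_{s,k}=A_{s,k-1}\check x_{s,k-1}+F_{s,k}\xi_{s,k},\qquad \check x_{s,0}=\mathsf Ex_{s,0}+F_{s,0}\xi_{s,0}.$$
The normalized innovations $\xi_s=(\xi_{s,k})_k$ of a source are independent standard Gaussian vectors. They and the source outputs determine each other causally. Define
$$d_{s,k}=A_{s,k}\check x_{s,k}-\hat x_{s,k+1},\qquad H_{s,t,k}\,\xi_s=\sum_{r=t}^kA_{s,k}\cdots A_{s,r}F_{s,r}\xi_{s,r},$$
with $H_{s,k+1,k}=0$. Let $\tau_{s,k}$ be one plus the last slot in $\{0,\dots,k\}$ with a delivery on link $s$, or zero if there is none. Lemma 1 gives
$$\Psi=\sum_{k=0}^{N-1}\mathsf E\Big[\Theta_k(u_k)+\sum_s\omega_{s,k+1}|d_{s,k}|^2\Big]. \tag{3}$$
It also gives, for every policy and $t\le k$,
$$d_{s,k}=H_{s,t,k}\xi_s-b_{s,t,k}\quad\text{on }\{\tau_{s,k}\le t\}, \tag{4}$$
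where the *offset* $b_{s,t,k}$ is determined by the seeds and the history before slot $t$. Under linear decoding, $d_{s,k}=H_{s,\tau_{s,k},k}\xi_s$.

For parts (a), it suffices to convert an arbitrary policy into one with linear decoding, increasing (3) by at most the stated factor. The bounds for $\Phi$ then follow from $\Phi_0\ge0$.

### Proof of Theorem 1

*Step 1: A schedule from five simulations.* Fix $(\epsilon,\delta)$. The new encoder generates five independent synthetic copies of the source and the seeds. It runs $\epsilon$ on each copy with the true channel process. It transmits the true Kalman estimate whenever at least one copy transmits. The expected transmission cost is at most five times the original one.

*Step 2: The estimation error.* Fix $s$ and $k$, and condition on the entire channel process. Under the original policy, let $p(t)$ be the conditional probability of $\{\tau_{s,k}\le t\}$, and let $D$ be the conditional mean of $|d_{s,k}|^2$. By (4) and Lemma 2(b),
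$$D\ge\frac\pi6\,p(t)^3\,\|H_{s,t,k}\|^2,\qquad t\le k.$$
Under the new policy, $\tau_{s,k}$ is the maximum of five independent variables with distribution function $p$, and it is independent of the true source. With $p(-1)=0$, the new conditional mean of $|d_{s,k}|^2$ is therefore
$$\sum_{t=0}^k\|H_{s,t,k}\|^2\int_{p(t-1)}^{p(t)}5z^4\,dz\le\frac{6D}\pi\int_0^15z\,dz=\frac{15}\pi D\le5D.$$
Averaging over the channel and summing in (3) proves (a).

*Step 3: The counterexample.* Take $A_k=C_k=W_k=1$, $V_k=2$ and $x_0\sim\mathcal N(0,2)$. Then $\check x_0=\xi_0$ and $\check x_1=\xi_0+\xi_1$. Let $\lambda_{2,0}=1$, and let all other erasure rates be zero. Let $\theta_0=0$ and $\theta_1=1/4$. The nonzero weights are $\omega_{1,1}=10^6/4$ and $\omega_{1,2}=\omega_{2,2}=1$.

Under linear decoding, silence in slot 0 costs at least $1/4$ unless $|\xi_0|<10^{-3}$. After a transmission in slot 0, slot 1 costs at least $\min\{1/4,|Y|^2\}$, where $Y=(\xi_1,\xi_0+\xi_1)$. The density of $Y$ is at most $1/(2\pi)$, so $\mathsf E(1/4-|Y|^2)_+\le1/64$. Hence
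$$\Psi^{\mathsf v}\ge\frac14-\frac1{64}-\frac14\,\mathsf P(|\xi_0|<10^{-3})>0.2341.$$

Now transmit always in slot 0, and transmit in slot 1 exactly when $2\check x_1^2>1/4$. Decode linearly, except that monitor 1 outputs zero after silence in slot 1. With $Z$ standard normal,
$$\Psi=\mathsf E\min\{1/4,4Z^2\}\le\frac14-\frac{e^{-1/32}}{\sqrt{2\pi}}\int_{-1/4}^{1/4}\Big(\frac14-4z^2\Big)dz<0.2178.$$
This proves (b). ∎

### Proof of Theorem 2

The union of several multi-access schedules need not be feasible. We therefore use a single simulation and correlate it with the true sources.

*Step 1: A coupled simulation.* Fix $(\epsilon,\delta)$, and write $\mathsf E^0$ for expectation under this policy. Call a source *active* if, under this policy, it has at least one delivery with probability greater than $1/2$. There are at most $N$ deliveries, so fewer than $2N$ sources are active.

The new encoder simulates both $\epsilon$ and $\delta$, using synthetic innovations, its own seeds and the true channel process. It copies the simulated scheduling decisions and sends true Kalman estimates. The true decoders are linear.

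For an inactive source, the synthetic innovations are standard Gaussian and independent of the true ones. For an active source $s$, a *run* begins at time $t=0$, and at every time $t\le N-1$ that follows a delivery on link $s$ in slot $t-1$. At the start of a run, the encoder computes the simulated offsets $b_{s,t,k}$ for $k\ge t$. It applies Lemma 5, with these offsets and the matrices $H_{s,t,k}$, to the true innovations from time $t$ on. The output serves as the synthetic innovation sequence until the next delivery on that link. This policy is causal and feasible, and there are at most $3N$ runs.

*Step 2: Change of measure.* For the analysis, give each run its own complete Gaussian input, extending to the horizon, and read the true innovations from the current run's input. The current run at time $k$ is determined before any block with time index $k$ is read. The true innovations thus remain independent standard Gaussian vectors, and the law of the system is unchanged.

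Number the runs by starting time, breaking ties by source index, and add unused runs until there are $3N$. Condition on the channel, the simulation's seeds and the synthetic innovations of inactive sources. The source, starting time and offsets of run $j$ are then determined by the outputs of runs $1,\dots,j-1$. Given all earlier runs, its input and output have the joint law of Lemma 5.

If every output were standard Gaussian, the simulation would have exactly the law of the original system. Integrate over the runs from last to first, applying (9) to each. For every nonnegative function $\varphi$ of the simulated trajectory, this gives
$$\mathsf E\varphi\le(1+1/N)^{3N}\,\mathsf E^0\varphi\le e^3\,\mathsf E^0\varphi. \tag{5}$$
In particular, the transmission cost grows by at most the factor $e^3$.

*Step 3: The estimation errors.* Let $s$ be active and $t\le k$. Let $\mathcal A$ be the event that run $j$ belongs to $s$, starts at $t$, and $\tau_{s,k}=t$. On $\mathcal A$, the true $d_{s,k}$ is $H_{s,t,k}$ applied to the input of run $j$. By (4), the simulated $d_{s,k}$ is $H_{s,t,k}$ applied to its output, minus $b_{s,t,k}$. Repeat the integration of Step 2, using (10) for run $j$ and (9) for the others. We obtain
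$$\mathsf E\big[|d_{s,k}|^2\mathbf 1_{\mathcal A}\big]\le e^3\,\Gamma_N\,\mathsf E^0\big[|d_{s,k}|^2\mathbf 1_{\mathcal A}\big],$$
where $\Gamma_N=O(N^2\log^{14}(2N))$ is the constant of Lemma 5. The true $d_{s,k}$ vanishes when $\tau_{s,k}=k+1$. Summing over $j$ and $t$ therefore yields
$$\mathsf E|d_{s,k}|^2\le e^3\,\Gamma_N\,\mathsf E^0|d_{s,k}|^2. \tag{6}$$

If $s$ is inactive, the new schedule is independent of its true innovations. Under the original policy, $\{\tau_{s,k}=0\}$ has probability at least $1/2$. Hence, by (4) and Lemma 2(b),
$$\mathsf E|d_{s,k}|^2\le\|H_{s,0,k}\|^2\le\frac{48}\pi\,\mathsf E^0|d_{s,k}|^2. \tag{7}$$
Inserting (5)–(7) into (3) proves (a).

*Step 4: The instance for (b).* Fix $\alpha\in(0,1)$ and $\eta>0$. Both sources have $A=C=1$, $W=V=\eta$ and a standard normal initial state. Transmissions are free. Link 2 is lossless, and $\lambda_{1,k}=\alpha^{k+1}$. The nonzero weights are
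$$\omega_{1,k+1}=\prod_{t<k}\lambda_{1,t}^{-1}\quad(0\le k<N),\qquad\omega_{2,N}=\alpha^{-1}\prod_{t<N}\lambda_{1,t}^{-1}.$$
As $\eta\to0$ with $\alpha$ fixed, $\Phi_0\to0$ and $\mathsf E|\check x_{s,k}-x_{s,0}|^2\to0$ for all $s,k$.

*Step 5: A lower bound for linear decoding.* Fix the source trajectories and the seed. Consider the decisions made when all indicators of link 1 are zero.

Suppose first that source 1 is not scheduled in some slot, and let $k$ be the first such slot. The event $\{\gamma_{1,t}=0\text{ for all }t<k\}$ has probability $1/\omega_{1,k+1}$, and on it $d_{1,k}=\check x_{1,k}$. The conditional excess loss is then at least $\check x_{1,k}^2$.

Otherwise, source 2 is never scheduled on an event of probability $\prod_{t<N}\lambda_{1,t}$. The conditional excess loss is then at least $\check x_{2,N-1}^2/\alpha$. Taking the minimum of these bounds and averaging gives
$$\liminf_{\eta\to0}\Phi^{\mathsf v}\ge\mathsf E\min\{x_{1,0}^2,\;x_{2,0}^2/\alpha\}. \tag{8}$$
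The right side tends to one as $\alpha\to0$.

*Step 6: A signaling policy.* Let $b_0,\dots,b_{N-1}$ attain $D_N$, and let $b_\kappa$ be a level nearest to $\check x_{1,0}$. Schedule source 2 in slot $\kappa$ and source 1 in every other slot. Decoder 2 is linear. Decoder 1 outputs $b_k$ at time $k+1$ if it has received nothing so far, and its latest packet otherwise.

The contributions of source 2, and of source 1 after a delivery, vanish as $\eta\to0$. Given the sources, the expected weight of the remaining error $(\check x_{1,k}-b_k)^2$ is
$$\omega_{1,k+1}\prod_{t\le k,\;t\ne\kappa}\lambda_{1,t}=\begin{cases}\alpha^{k+1},&k<\kappa,\\ \alpha^{k-\kappa},&k\ge\kappa.\end{cases}$$
This equals one for $k=\kappa$ and is at most $\alpha$ otherwise. Thus
$$\limsup_{\eta\to0}\Phi^\star\le D_N+\alpha\sum_k(1+b_k^2).$$
Choosing first $\alpha$ and then $\eta$ small enough, and comparing with (8), proves (b). ∎

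## V. Numerical Example

We evaluate the multi-access instance for $N=2$ and $\alpha=0.01$, in the limit $\eta\to0$. The erasure rates of link 1 are $10^{-2}$ and $10^{-4}$, and $(\omega_{1,1},\omega_{1,2},\omega_{2,2})=(1,10^2,10^8)$. Computing (8) in polar coordinates, every scheduler with linear decoding has limiting loss at least
$$1-\frac4\pi\Big(5-\frac{99}2\arctan\frac1{10}\Big)\approx0.915.$$
The signaling policy uses $b_0=-\sqrt{2/\pi}$ and $b_1=\sqrt{2/\pi}$. It serves source 2 first when $\check x_{1,0}<0$, and second otherwise. Its limiting loss is
$$\Big(1-\frac2\pi\Big)+0.01\Big(1+\frac6\pi\Big)\approx0.392.$$
For all sufficiently small $\eta>0$, the value-of-information policy therefore incurs more than $2.3$ times the optimal loss.

## VI. Conclusions

Linear decoding is not globally optimal over either network, even for scalar sources. Its worst-case loss factor is at most five over broadcast channels and is $N^{2+o(1)}$ over multi-access channels, uniformly in the number of terminals and the dimension. The best broadcast constant and the need for the logarithms remain open. Our lower bounds use the time variation permitted by the model, and they do not determine the gap for stationary systems.

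## VII. Appendix

The first lemma justifies the representation used in Section IV.

**Lemma 1.** *Equations (3) and (4) hold. Under linear decoding, $d_{s,k}=H_{s,\tau_{s,k},k}\xi_s$.*

*Proof:* The vector $x_{s,k+1}-A_{s,k}\check x_{s,k}$ is centered with covariance $\Sigma_{s,k+1}$. It is independent of the source outputs up to time $k$, the channel and the seeds, and hence of $d_{s,k}$. This gives (3).

Next, $A_{s,k}\check x_{s,k}$ equals $H_{s,t,k}\xi_s$ plus the prediction of $x_{s,k+1}$ from the outputs before time $t$. Take the estimate that decoder $s$ would produce at time $k+1$ if slots $t,\dots,k$ brought no delivery, and subtract this prediction. The difference is $b_{s,t,k}$, which gives (4). Under linear decoding, $\hat x_{s,k+1}$ equals this prediction for $t=\tau_{s,k}$. ∎

In the remaining lemmas, notation is local and $\xi$ is a standard Gaussian vector. Completing the square gives, for every matrix $L$ and vector $m$,
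$$\mathsf E\,e^{-|L\xi+m|^2/2}\le\det(I+L^\top L)^{-1/2}. \tag{$*$}$$

**Lemma 2.** *Let $\sigma=\|L\|$.*

*(a) If $\sigma+|m|>0$, then $\mathsf P(|L\xi+m|<r)\le4r/(\sigma+|m|)$ for all $r>0$.*

*(b) If $b$ is independent of $L\xi$ and $\mathcal A$ is any event, then $\mathsf E[|L\xi-b|^2\mathbf 1_{\mathcal A}]\ge\frac\pi6\sigma^2\,\mathsf P(\mathcal A)^3$.*

*(c) $\mathsf P(|L\xi|^2>z\sigma^2)\le\sqrt2\,e^{-z/4}$ for all $z\ge0$.*

*Proof:* By $(*)$, the probability in (a) is at most $\sqrt e\,(1+\sigma^2/r^2)^{-1/2}\le2r/\sigma$. It is also at most $2r/|m|$. This is trivial for $r>|m|/2$. For $r\le|m|/2$, project onto $m$ and note that a normal density at distance $a$ from its mean is at most $1/(4a)$. The two bounds give (a).

For (b) and (c), assume $\sigma>0$. The variable $|L\xi|^2$ is a convex combination of variables $\sigma^2Z_i^2$ with $Z_i$ standard normal. Jensen's inequality gives $\mathsf E\exp(|L\xi|^2/(4\sigma^2))\le\sqrt2$, which implies (c). Anderson's and Jensen's inequalities give
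$$\mathsf E(z-|L\xi-b|^2)_+\le\mathsf E(z-\sigma^2Z_1^2)_+\le\frac{4z^{3/2}}{3\sigma\sqrt{2\pi}}.$$
The expectation in (b) is at least $z\,\mathsf P(\mathcal A)$ minus this quantity. Take $z=\pi\sigma^2\mathsf P(\mathcal A)^2/2$. ∎

The next lemma is the reason that the dimension does not enter our bound.

**Lemma 3.** *Let $a_k\in[0,1]$. Let $r_k=r_k(\xi)\ge|B_k\xi+m_k|$ take values in $(0,\infty]$, with at most $\Lambda$ finite values for each $k$. Then*
$$\mathsf E\det\Big(I+\sum_ka_k^2B_k^\top B_k/r_k^2\Big)^{1/2}\le\prod_k(1+2\Lambda a_k).$$

*Proof:* By the Cauchy–Binet formula, $\det(I+\sum_kz_kB_k^\top B_k)$ is a polynomial in $z$ with nonnegative coefficients. Group its monomials by the set $S$ of variables they contain. Since $a_k\le1$ and the square root is subadditive, the integrand is at most
$$\sum_S\Big(\prod_{k\in S}a_k\mathbf 1_{\{r_k<\infty\}}\Big)\det\Big(I+\sum_{k\in S}B_k^\top B_k/r_k^2\Big)^{1/2}.$$
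Fix $S$ and finite values $(\rho_k)_{k\in S}$. If $r_k=\rho_k$ for all $k\in S$, then $\sum_{k\in S}|B_k\xi+m_k|^2/\rho_k^2\le|S|$. By $(*)$, this has probability at most $e^{|S|/2}\det(I+\sum_{k\in S}B_k^\top B_k/\rho_k^2)^{-1/2}$. There are at most $\Lambda^{|S|}$ choices of values, so the term indexed by $S$ has mean at most $\prod_{k\in S}(\sqrt e\,\Lambda a_k)$. Sum over $S$. ∎

From now on, $\xi$ consists of $T\le N$ blocks and has law $\mu$. Let $\Pi_t$ be the orthogonal projection onto blocks $t+1,\dots,T$, so that $\Pi_0=I$ and $\Pi_T=0$. For $R\succeq0$ and $K\ge1$, define
$$q_t(\xi)=K^{-2}\min_{v=\Pi_tv}\Big\{\big|R^{1/2}\big((I-\Pi_t)\xi+v\big)\big|^2+|v|^2\Big\}.$$
This quadratic form depends only on the first $t$ blocks, and $q_0=0$. Put
$$\bar Z_t=\mathsf E\,e^{-q_t/2},\qquad Z_t=\mathsf E\,e^{-\max_{j\le t}q_j/2}\le\bar Z_t.$$
Let $\mathsf E_t$ denote expectation under the centered Gaussian law $\bar Z_t^{-1}e^{-q_t/2}\mu$.

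**Lemma 4.** *Let $\Delta=\log\det(I+R)$. For $0\le t\le T$ and every matrix $L$,*

*(a) $\bar Z_t/Z_T\le e^{(3\Delta+4\log N)/K}\det(I+\Pi_tR\Pi_t)^{1/2}$;*

*(b) $(\mathsf E_t|L\xi|^2)^{1/2}\le2K\big(\|L(I+R)^{-1/2}\|+\|L\Pi_t\|\big)$.*

*Proof:* Let $P=I-\Pi_t+K^{-2}(\Pi_t+R)$ and $Y\sim\mathcal N(0,P^{-1})$. Minimizing $y^\top Py$ over the last $T-t$ blocks gives $|(I-\Pi_t)y|^2+q_t(y)$. Hence, under $\mathsf E_t$, the vector $\xi$ is distributed as $Y-\Pi_tY+\Pi_t\xi'$, with $\xi'$ an independent standard Gaussian vector. Moreover, $P^{-1}\preceq K^2(I+R)^{-1}\preceq K^2I$. Minkowski's inequality gives (b).

Let $U=I-\Pi_t+K\Pi_t\succeq I$. The Schur complement formula gives
$$\det(I+\Pi_tR\Pi_t)\,\bar Z_t^{-2}=\det(UPU)=\det(I+K^{-2}URU)\ge\det(I+K^{-2}R)=\bar Z_T^{-2}.$$
For (a), it remains to compare $\bar Z_T$ with $Z_T$.

Put $S_t=I-(I+\Pi_tR\Pi_t)^{-1}$. Then $0\preceq S_t\preceq I$ and $\operatorname{tr}S_t\le\Delta$. In the definition of $q_t$, choose $v=S_t\xi$, and set $w=\Pi_t\xi-v$. We have $w^\top Rw+|v|^2=\xi^\top S_t\xi$ and
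$$|R^{1/2}(\xi-w)|^2\le(1+K^{-1})\,\xi^\top R\xi+(1+K)\,w^\top Rw.$$
Therefore $q_t-q_T\le(q_T+2\xi^\top S_t\xi)/K$.

Under $\mathsf E_T$, the covariance of $\xi$ is $(I+K^{-2}R)^{-1}\preceq I$. It follows that $\mathsf E_Tq_T\le\Delta$. Using $-\log(1-z/2)\le z$ on $[0,1]$, it also follows that $\mathsf E_T\exp(\xi^\top S_t\xi/4)\le e^{\Delta/2}$. Since $S_T=0$, we get $\mathsf E_T\max_t\xi^\top S_t\xi\le4\log N+2\Delta$. By Jensen's inequality,
$$Z_T/\bar Z_T=\mathsf E_T\,e^{-\max_t(q_t-q_T)/2}\ge e^{-(5\Delta+8\log N)/(2K)}.$$
This proves (a). ∎

The last lemma produces a nearly Gaussian sequence that is close to an offset only when the true sequence is, in conditional mean square, close to zero.

**Lemma 5 (Causal coupling).** *Let $L_k$ be matrices and $b_k$ vectors, for $1\le k\le T\le N$. There is a random vector $\zeta$ whose $t$th block is a function of the first $t$ blocks of $\xi$ and an independent seed, such that for all measurable $\varphi\ge0$ and all $k$,*
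$$\mathsf E\,\varphi(\zeta)\le(1+1/N)\int\varphi\,d\mu, \tag{9}$$
$$\mathsf E\big[|L_k\xi|^2\varphi(\zeta)\big]\le\Gamma_N\int|L_kx-b_k|^2\varphi(x)\,\mu(dx). \tag{10}$$
*Here $\Gamma_N=c_1N^2\log^{14}(2N)$, with $c_1$ an absolute constant. The construction is measurable in $(b_k)$.*

*Proof:* We draw a target path and output it block by block while $\xi$ passes a sequence of tests. If a test fails, we switch to a path that stays away from the offsets. The law of the target is chosen to compensate for these switches. All operations below are Borel in $(b_k)$.

Discard any $k$ with $L_k=0$. Let $\Lambda=\lceil c_0\log(2N)\rceil$, where the absolute constant $c_0$ is large enough for the numerical inequalities below, and let $K=\Lambda^2$.

*Step 1: A quadratic form for each target.* Put $e_k(x)=|L_kx-b_k|$ and $\sigma_{k,t}=\|L_k\Pi_t\|$. Let $r_k(x)$ be the smallest element of $\{2^{-i}\sigma_{k,0}:0\le i<\Lambda\}\cup\{\infty\}$ that is at least $e_k(x)$. For multipliers $g_k\in\{1,\dots,N\}$, define
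$$R(x,g)=\sum_k\frac{L_k^\top L_k}{(\Lambda^3g_kr_k(x))^2},\qquad\beta_k(x,g)=\|L_k(I+R)^{-1/2}\|.$$
The quantities $q_t,Z_t,\bar Z_t,\Delta$ now refer to this $R$.

Let $X\sim\mu$, let the $G_k$ be independent and uniform on $\{1,\dots,N\}$, and let $\mathcal F_t$ be generated by the first $t$ blocks of $X$. Conditioning on $\mathcal F_t$ always means integrating over the other variables, so conditional expectations are defined everywhere. Apply Lemma 3 with $B_k=L_k\Pi_t$ and $a_k=1/(\Lambda^3G_k)$, and use $\mathsf E[1/G_k]\le\Lambda/N$. This gives
$$\mathsf E\big[\det(I+\Pi_tR(X,G)\Pi_t)^{1/2}\,\big|\,\mathcal F_t\big]\le e^{2/\Lambda}. \tag{11}$$

Let $\Omega_0$ be the set of $x$ such that, for all $k$ and $t$,
$$e_k(x)\ge2^{-\Lambda}\sigma_{k,0},\qquad|L_k\Pi_tx|\le\sqrt\Lambda\,\sigma_{k,t},\qquad\mathsf E_G\,e^{\Delta(x,G)/2}\le e^{\Lambda/2}.$$
By Lemma 2(a), Lemma 2(c) and (11) with $t=0$,
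$$\mu(\Omega_0^c)\le4N2^{-\Lambda}+2N^2e^{-\Lambda/4}+2e^{-\Lambda/2}\le1/(4N).$$

*Step 2: Good multipliers.* Fix $x\in\Omega_0$. Jensen's inequality gives $\mathsf E_G\Delta\le\Lambda$. When $r_k<\infty$, put $\ell_k=\beta_k^2/(\Lambda^3G_kr_k)^2$. Then $\sum_k\ell_k=\operatorname{tr}(R(I+R)^{-1})\le\Delta$.

Fix such a $k$ and all multipliers except $G_k$. Let $R_{-k}$ be $R$ without its $k$th term, and let $\alpha_i$ be the eigenvalues of $L_k(I+R_{-k})^{-1}L_k^\top/(\Lambda^3r_k)^2$. The matrix inversion lemma gives
$$\ell_k=\sum_i\frac{\alpha_i}{G_k^2+\alpha_i},\qquad\frac{\beta_k^2}{(\Lambda^3r_k)^2}=G_k^2\ell_k\le h^2:=\sum_i\frac{N^2\alpha_i}{N^2+\alpha_i}.$$
If $h\le N$, then $\ell_k\ge1/2$ whenever $G_k\le h$, because $h^2\le\sum_i\alpha_i$. If $h>N$, then always $\ell_k\ge h^2/N^2\ge h/N$. In both cases $h\le1+2N\,\mathsf E_{G_k}\ell_k$. Summing over $k$ gives $\mathsf E_G\sum_k\beta_k/r_k\le3N\Lambda^4$.

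If $r_k<\infty$, then $r_k\le2e_k$. If $r_k=\infty$, then $\beta_k\le\sigma_{k,0}<e_k$. Hence $\mathsf E_G\sum_k\beta_k/e_k\le7N\Lambda^4$. By Markov's inequality, at least half of all $g$ satisfy
$$\Delta(x,g)\le4\Lambda,\qquad\sum_k\frac{\beta_k(x,g)}{e_k(x)}\le28N\Lambda^4. \tag{12}$$
Let $\pi_x$ be the uniform law on these $g$. It is at most twice the law of $G$.

*Step 3: The total rate of switching.* For $0\le t<T$, define
$$p_t(x,g)=\frac{Z_t-Z_{t+1}}{Z_T}\ge0,\qquad a_t=\mathsf E\Big[\mathbf 1_{\Omega_0}(X)\int p_t\,d\pi_X\,\Big|\,\mathcal F_t\Big],\qquad a=\sum_{t<T}a_t.$$
Under (12), the exponential factor in Lemma 4(a) is at most $e^{16/\Lambda}$. Also, $\sum_{j\ge t}p_j=Z_t/Z_T-1$. Together with (11), these facts give
$$\mathsf E\Big[\sum_{j\ge t}a_j\,\Big|\,\mathcal F_t\Big]\le2(e^{18/\Lambda}-1)\le\frac{40}\Lambda,\qquad\mathsf E\Big[\mathbf 1_{\Omega_0}(X)\int\frac{\bar Z_t}{Z_T}\,d\pi_X\,\Big|\,\mathcal F_t\Big]\le3. \tag{13}$$
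For each integer $i\ge1$, we have $a^i\le i!\sum_{t_1\le\dots\le t_i}a_{t_1}\cdots a_{t_i}$. Conditioning successively from the last index yields $\mathsf Ea^i\le i!\,(40/\Lambda)^i$. Thus $\mathsf Ee^{\Lambda a/80}\le2$, and the set $\mathcal B=\{a>1/4\}$ satisfies $\mu(\mathcal B)\le2e^{-\Lambda/320}\le1/(16N)$.

Let $\Omega$ be the set of $x\in\Omega_0$ at which $\mu(\mathcal B\mid\mathcal F_t)\le1/4$ for all $t$. Doob's maximal inequality gives
$$\mu(\Omega)\ge1-1/(2N). \tag{14}$$

*Step 4: Safe continuations.* Fix $x\in\Omega$, a $g$ satisfying (12), and $t<T$. Put $C=500N\Lambda^{9/2}$. Call $x'$ *safe* if it agrees with $x$ in the first $t$ blocks, lies outside $\mathcal B$, and satisfies
$$\beta_k(x,g)+\sigma_{k,t}\le C\,e_k(x')\quad\text{for all }k. \tag{15}$$
Let $m_k=L_k(I-\Pi_t)x-b_k$. Since $x\in\Omega_0$, we have $0<e_k(x)\le\sqrt\Lambda\,(\sigma_{k,t}+|m_k|)$. Draw the last $T-t$ blocks of $x'$ from the standard Gaussian law. By Lemma 2(a) and (12), condition (15) fails with probability at most
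$$\frac4C\sum_k\frac{\beta_k+\sigma_{k,t}}{\sigma_{k,t}+|m_k|}\le\frac4C\big(28N\Lambda^{9/2}+N\big)\le\frac14.$$
By the definition of $\Omega$, the continuation is therefore safe with probability at least $1/2$. Condition it on being safe. Its density $\psi_{x,g,t}(x')$, relative to the Gaussian law of the last $T-t$ blocks, is then at most $2\cdot\mathbf 1_{\mathcal B^c}(x')$.

*Step 5: The coupling and its marginal.* For bounded $f$ on $\Omega$, extended by zero, define
$$(\mathcal Tf)(x')=\sum_{t<T}\mathsf E\Big[f(X)\int p_t(X,g)\,\psi_{X,g,t}(x')\,\pi_X(dg)\;\Big|\;(I-\Pi_t)X=(I-\Pi_t)x'\Big].$$
This linear operator is positive, and $\mathcal T\mathbf 1_\Omega\le2a\mathbf 1_{\mathcal B^c}\le1/2$. Hence $f\mapsto1-\mathcal Tf$ is a contraction, in the supremum norm, of the measurable functions $\Omega\to[0,1]$. Let $f$ be its fixed point.

Independently of $\xi$, draw $(x,g)$ with law proportional to
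$$f(x)\,Z_T(x,g)^{-1}\,\mu(dx)\,\pi_x(dg), \tag{16}$$
and draw an independent exponential variable $\mathcal E$ of mean one. At time $t=1,\dots,T$, output the $t$th block of $x$ as long as $\max_{j\le t}q_j(\xi)\le2\mathcal E$. If this test first fails at time $t+1$, take blocks $t+1,\dots,T$ from a safe continuation drawn as in Step 4. This defines $\zeta$ causally.

Given $(x,g)$, no test fails with probability $Z_T$, and the first failure occurs at $t+1$ with probability $Z_t-Z_{t+1}$. Under the unnormalized measure (16), the output therefore has $\mu$-density $f+\mathcal Tf$. This density equals one on $\Omega$ and is at most $1/2$ elsewhere. So (16) has total mass between $\mu(\Omega)$ and one. By (14), normalization multiplies it by at most $1+1/N$, which proves (9).

*Step 6: Second moments.* We bound the $\mu$-density of the measure $\mathsf E[|L_k\xi|^2;\,\zeta\in dx']$ before normalization.

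Given $(x,g)$ and $\xi$, the probability of passing test $t$ is at most $e^{-q_t/2}$. By Lemma 4(b), the outcome with no failure has second moment at most $4K^2\beta_k^2\bar Z_T$. Using Lemma 4(a) and (12), its contribution to the density is at most $5K^2C^2e_k(x')^2$.

Now consider a first failure at $t+1$, and put $\nu=2K(\beta_k+\sigma_{k,t})$. Lemma 4(b) and Lemma 2(c) give $\mathsf E_t(|L_k\xi|^2-\Lambda\nu^2)_+\le6\nu^2e^{-\Lambda/4}$. Consequently, given $(x,g)$,
$$\mathsf E\big[|L_k\xi|^2;\text{ first failure at }t+1\big]\le\nu^2\big(\Lambda(Z_t-Z_{t+1})+6e^{-\Lambda/4}\bar Z_t\big).$$
Given $(x,g,t)$, the continuation $x'$ is independent of $\xi$. It has density at most two, and it satisfies $a(x')\le1/4$ and, by (15), $\nu\le2KCe_k(x')$. Integrate against (16), sum over $t$, and use the second bound in (13). The failures contribute at most
$$8K^2C^2e_k(x')^2\big(\Lambda/4+18Ne^{-\Lambda/4}\big)\le3\Lambda K^2C^2e_k(x')^2.$$
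After normalization, the total density is at most $8\Lambda K^2C^2e_k(x')^2$. Since $\Lambda K^2C^2=500^2N^2\Lambda^{14}$, this proves (10). ∎
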